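# Feasible aggregate estimates in distributed mirror descent: safe kernels and a polytope dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed mirror descent for multi-cluster aggregative games keeps all strategies feasible, yet it may evaluate the costs at aggregates that no strategy profile produces. This paper determines which kernels (distance-generating functions) prevent this, and how fast the algorithm can converge with them. With exactly initialized estimates, small steps guarantee feasibility on all admissible time-varying networks if and only if the mirror map is uniformly continuous into the Thompson metric of the strategy set. Such *safe* kernels exist on every convex body. For restricted strongly monotone games with gradients Lipschitz on feasible arguments, a safe kernel giving linear convergence to all strictly complementary equilibria exists if and only if the strategy set is a polytope. For almost every equilibrium normal at which the support function has a nonzero Hessian, a safe kernel with bounded steps cannot guarantee error $\mathcal O(k^{-p})$ with $p>2$. Here the error is squared distance plus linearized cost gap. One explicit kernel attains both the linear rate and every exponent $p<2$.

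## 1 Introduction

In a multi-cluster aggregative game (MAG), agents cooperate inside clusters, clusters compete, and all interaction passes through the sum of the strategies. No agent observes this sum. Distributed Nash equilibrium (NE) seeking therefore replaces it with a local estimate, updated by dynamic average consensus (Koshal et al., 2016; Carnevale et al., 2022).

Zhu et al. (2026) combine this estimator with mirror descent and the gradient extrapolation of Kotsalis et al. (2022), and obtain an $\mathcal O(1/k)$ rate on time-varying networks. They extrapolate in the dual space because primal extrapolation can leave the feasible region. However, the aggregate estimates can also leave it, and their Lipschitz assumptions accordingly cover all aggregates in $\mathbb R^d$. Koshal et al. (2016, footnote 4) already observe that such estimates cannot be claimed to be feasible. Mirror descent has a design freedom that projection lacks, which suggests the following question.

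*Can the kernel be chosen so that the algorithm never evaluates a cost at an impossible aggregate, and what is the best convergence rate among such kernels?*

The closest results concern prescribed kernels. Azizian et al. (2024) derive local rates for centralized Bregman methods, including linear rates for the entropy along sharp directions of linear constraints. Qiu et al. (2026) analyze distributed mirror descent under relative uniform continuity of the kernel's Hessian. The Euclidean kernel satisfies their condition but fails the one found here. Polytopes are also known to be the only convex bodies whose Hilbert geometry embeds quasi-isometrically in a Euclidean space (Colbois and Verovic, 2011). That result is analogous to the dichotomy below, but is not used in its proof.

The contributions are as follows, and Table 1 compares them with earlier work.

- The safe kernels are characterized (Theorem 1). The entropy on the simplex is safe. No kernel that satisfies the convergence assumptions of Zhu et al. is safe (Remark 1).
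- Lower bounds are proved for all safe kernels, all interior starting points and all bounded parameter sequences (Theorem 2). On every convex body that is not a polytope, linear convergence fails for some strictly complementary quadratic game. In almost every curved direction the exponent is at most $2$.
- Matching upper bounds are proved for coupled games on time-varying networks, with costs defined only at feasible aggregates (Theorem 3). On ellipsoids, a closed-form kernel gives $\mathcal O(k^{-2})$ at strictly complementary equilibria (Proposition 1).

**Table 1.** Related results. The rates in the last row require the equilibrium conditions of Theorem 3.

| Work | Kernel | Feasible estimates | Convergence | Lower bound over kernels |
|---|---|---|---|---|
| Koshal et al. (2016) | Euclidean | not guaranteed | asymptotic | none |
| Azizian et al. (2024) | prescribed | centralized method | local rates | examples |
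| Zhu et al. (2026) | bounded divergence | not guaranteed | $\mathcal O(1/k)$ | none |
| This paper | safe | guaranteed | linear or $\mathcal O(k^{-2+\epsilon})$ | all safe kernels |

*Notations.* The norm is Euclidean. A convex body is a compact convex set with nonempty interior; simplices are regarded as bodies in their common affine hull. For a compact convex set $K$, let
$$\sigma_K(c)=\max_{x\in K}\langle c,x\rangle,\qquad \ell_c(x)=\sigma_K(c)-\langle c,x\rangle,\qquad K(c)=\{x\in K:\ell_c(x)=0\}.$$
Thus $K(c)=\partial\sigma_K(c)$. The set of affine functions that are nonnegative on $K$ is $\mathcal L_K$. The relative interior is denoted by $\operatorname{ri}$. The letter $M$ denotes constants that do not depend on the iteration index.

## 2 Problem Formulation

### 2.1 Multi-cluster Aggregative Games

There are $m\ge2$ agents, divided into clusters $\mathcal M^1,\dots,\mathcal M^h$ of sizes $m^1,\dots,m^h$. Agent $j$ chooses $x_j$ in a convex body $\Omega_j\subset\mathbb R^d$. The aggregate $\psi(\mathbf x)=\sum_jx_j$ ranges over
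$$\Psi=\Omega_1+\dots+\Omega_m .$$
Cluster $l$ minimizes $\sum_{j\in\mathcal M^l}f_j(x_j,\psi(\mathbf x))$. The pseudo-gradient $F$ on $\Omega=\prod_j\Omega_j$ has components
$$F_j(\mathbf x)=\nabla_1f_j(x_j,\psi(\mathbf x))+\sum_{i\in\mathcal M^l}\nabla_2f_i(x_i,\psi(\mathbf x)),\qquad j\in\mathcal M^l .$$

**Assumption 1.** Each cluster's cost is convex in its own strategies. On $\Omega_j\times\Psi$, the gradients $\nabla_1f_j$ and $\nabla_2f_j$ are Lipschitz and have norm at most $N>0$.

Nothing is assumed outside $\Psi$. The map $F$ is $L$-Lipschitz for some $L$, and an NE $\mathbf x^*$ exists. It is characterized by $x_j^*\in\Omega_j(c_j)$ for all $j$, where $c_j=-F_j(\mathbf x^*)$. It is *strictly complementary* if $x_j^*\in\operatorname{ri}\Omega_j(c_j)$ for all $j$.

**Assumption 2.** There is $\mu>0$ with $\langle F(\mathbf x)-F(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge\mu\|\mathbf x-\mathbf x^*\|^2$ on $\Omega$.

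This is implied by the Bregman condition of Zhu et al. The error is measured by
$$\mathcal E(\mathbf x)=\|\mathbf x-\mathbf x^*\|^2+\langle F(\mathbf x^*),\mathbf x-\mathbf x^*\rangle ,$$
in which both terms are nonnegative. Convergence is *linear* if $\mathcal E(\mathbf x_k)$, or equivalently $\|\mathbf x_k-\mathbf x^*\|$, is $\mathcal O(\rho^k)$ for some $\rho<1$.

The function $\sigma_K$ is *twice differentiable* at $c$, with symmetric Hessian $A$, if $K(c)$ is a single point $x^c$ and $x=x^c+Au+o(\|u\|)$ uniformly over $x\in K(c+u)$. Integration along segments then gives
$$\sigma_K(c+u)=\sigma_K(c)+\langle x^c,u\rangle+\tfrac12u^\top Au+o(\|u\|^2).\tag{1}$$
By Alexandrov's theorem this holds at almost every $c$ (Rockafellar and Wets, 1998, Chapter 13). Let $\mathcal C_K$ be the set of such $c$ with $A\ne0$, called the *curved directions*. For an ellipsoid in dimension $d\ge2$, every $c\ne0$ is curved.

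### 2.2 Communication Networks

At time $k$, all agents mix their aggregate estimates with a matrix $C_k^0$. Cluster $l$ mixes its gradient estimates with a matrix $C_k^l$.

**Assumption 3.** These matrices are doubly stochastic with positive diagonals, and their positive entries are at least $\gamma>0$. For some $Q$ and each $l\in\{0,\dots,h\}$, the union of the graphs of $C^l_{pQ},\dots,C^l_{(p+1)Q-1}$ is strongly connected for every $p\ge0$.

Write $\Xi^l_{k,s}=C^l_{k-1}\cdots C^l_s$, with $\Xi^l_{k,k}=I$ and $m^0=m$.

**Lemma 1** (Nedić et al., 2009; see Zhu et al., 2026, Lemma 1). *Under Assumption 3, there are $\beta\ge1$ and $\eta\in(0,1)$ such that $|[\Xi^l_{k,s}]_{ji}-1/m^l|\le\beta\eta^{k-s}$ for all $l,i,j$ and $k\ge s\ge0$.*

## 3 Algorithm and Kernel Design

A *kernel* on a convex body $K$ is a lower semicontinuous, $1$-strongly convex function $\phi$ that satisfies $\operatorname{int}K\subseteq\operatorname{dom}\phi\subseteq K$ and is differentiable on $\operatorname{int}K$. Its divergence and mirror map are
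$$D_\phi(x,x')=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle,\qquad P(\theta)=\operatorname*{argmax}_{x}\{\langle\theta,x\rangle-\phi(x)\}.$$
The map $P=\nabla\phi^*$ is continuous. For interior $x$, one has $P(\theta)=x$ exactly when $\theta=\nabla\phi(x)$. Agent $j$ uses a kernel $\phi_j$ on $\Omega_j$, with mirror map $P_j$.

> **Algorithm 1** (Zhu et al., 2026, with exact initialization).
>
> Choose bounded sequences $\alpha_k>0$ and $\lambda_k\in[0,\bar\lambda]$.
>
> *Initialization.* Take $x_{j,0}\in\operatorname{int}\Omega_j$, $z_{j,0}=\psi(\mathbf x_0)$, $y_{j,0}=q_{j,0}$ and $Y_{j,-1}=Y_{j,0}$, where for $j\in\mathcal M^l$
> $$q_{j,k}=\nabla_2f_j(x_{j,k},z_{j,k}),\qquad Y_{j,k}=\nabla_1f_j(x_{j,k},z_{j,k})+m^ly_{j,k}.$$
>
> *Iteration.* With $H_{j,k}=(1+\lambda_k)Y_{j,k}-\lambda_kY_{j,k-1}$, set
> $$\begin{aligned}x_{j,k+1}&=P_j\big(\nabla\phi_j(x_{j,k})-\alpha_kH_{j,k}\big),\\ z_{j,k+1}&=\textstyle\sum_i[C^0_k]_{ji}z_{i,k}+m(x_{j,k+1}-x_{j,k}),\\ y_{j,k+1}&=\textstyle\sum_{i\in\mathcal M^l}[C^l_k]_{ji}y_{i,k}+q_{j,k+1}-q_{j,k}.\end{aligned}$$

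Here $z_{j,k}$ is $mv_{j,k}$ in the original notation. The original initialization $z_{j,0}=mx_{j,0}$ agrees with this one when all agents start at a common point. When the strategy sets differ, $mx_{j,0}$ may already lie outside $\Psi$. The value $\psi(\mathbf x_0)$ can always be obtained by flooding the initial strategies once.

**Definition 1.** A run is *feasible* if it is defined for all $k$ and every $z_{j,k}$ lies in $\Psi$. A kernel $\phi$ on $K$ is *safe* if, for every choice of $m$, clusters, networks, $\bar\lambda$ and $N$, there is $\bar\alpha>0$ with the following property. Under Assumptions 1–3, every run with $\Omega_j=K$, $\phi_j=\phi$ and $\sup_k\alpha_k\le\bar\alpha$ is feasible.

Safety will be expressed through the metric of Thompson (1963),
$$d_K(x,x')=\inf\{r\ge0:\ e^{-r}\ell(x)\le\ell(x')\le e^r\ell(x)\ \text{ for all }\ell\in\mathcal L_K\},$$
which is infinite between an interior point and a boundary point. Define the *modulus*
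$$\omega_\phi(\delta)=\sup\{d_K(P(\theta),P(\theta')):\|\theta-\theta'\|\le\delta\}.$$

Suppose the modulus is finite at one $\delta>0$. Subdividing segments gives a constant $\kappa>0$ such that
$$\ell(P(\theta'))\le e^{\kappa(1+\|\theta-\theta'\|)}\,\ell(P(\theta))\qquad(\theta,\theta'\in\mathbb R^d,\ \ell\in\mathcal L_K).\tag{2}$$
Then $P$ takes only interior values. Hence the dual iterates $\theta_{j,k}=\nabla\phi_j(x_{j,k})$ satisfy
$$\theta_{j,k+1}=\theta_{j,k}-\alpha_kH_{j,k}.\tag{3}$$

The upper bounds use the following kernel. Let $Z$ have density $(2b)^{-d}e^{-\|z\|_1/b}$, where $b=\sqrt d\operatorname{diam}K$, and put
$$\Phi(\theta)=\mathbb E\,\sigma_K(\theta+Z).$$
The *Laplace kernel* of $K$ is $\phi=\Phi^*$. This perturbation and its multiplicative stability come from Kalai and Vempala (2005). Its interpretation as a regularizer is developed by Abernethy et al. (2014) and Berthet et al. (2020).

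**Lemma 2.** *The Laplace kernel is a kernel on $K$. It is finite and nonpositive on all of $K$, and*
$$P(\theta)=\mathbb E\,\nabla\sigma_K(\theta+Z),\qquad \omega_\phi(\delta)\le\delta/\operatorname{diam}K .$$

**Proof.** Since $\sigma_K$ is Lipschitz, $\Phi$ may be differentiated under the expectation. Comparing densities gives, for every measurable $\Lambda\ge0$,
$$\mathbb E\Lambda(\theta'+Z)\le e^{\|\theta-\theta'\|/\operatorname{diam}K}\,\mathbb E\Lambda(\theta+Z).\tag{4}$$
The choice $\Lambda=\ell\circ\nabla\sigma_K$ bounds the modulus.

For a unit vector $c$, one has $\ell_c\le\operatorname{diam}K$ on $K$. Thus (4) gives $\ell_c(P(\theta))-\ell_c(P(\theta'))\le\|\theta-\theta'\|$. So $\nabla\Phi$ is $1$-Lipschitz, and $\phi$ is $1$-strongly convex.

Jensen's inequality and subadditivity give $\sigma_K\le\Phi\le\sigma_K+\Phi(0)$. Hence $\operatorname{dom}\phi=K$ and $\phi\le0$ there. Finally, for $u\neq0$, the continuous function $\sigma_K(z+u)+\sigma_K(z-u)-2\sigma_K(z)$ is nonnegative, and it is positive at $z=0$. Therefore $\Phi$ is strictly convex, and $\phi$ is differentiable on $\operatorname{int}K$. ∎

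Translating $K$ only translates its Laplace kernel, because $\mathbb EZ=0$.

## 4 Feasibility and Convergence Analysis

Assumptions 1–3 are in force throughout this section.

### 4.1 Preliminary Results

The first lemma shows that slow motion in the Thompson metric makes every estimate the aggregate of a feasible profile. Put
$$r_0=\frac{1-\eta}{4m\beta},\qquad W=\frac{3(1+2\bar\lambda)m^2\beta N}{1-\eta}.$$

**Lemma 3.** *If $d_{\Omega_i}(x_{i,s},x_{i,s-1})\le r_0$ for all $i$ and $1\le s\le k$, then $z_{j,k}\in\Psi$ and $\|H_{j,k}\|\le W$ for all $j$.*

**Proof.** Fix $j$. Unrolling the recursion for $z$ gives
$$z_{j,k}=\sum_i\hat x_i,\qquad \hat x_i=x_{i,k}+\sum_{s=1}^k\big(m[\Xi^0_{k,s}]_{ji}-1\big)(x_{i,s}-x_{i,s-1}).\tag{5}$$
For $\ell\in\mathcal L_{\Omega_i}$, the hypothesis gives
$$|\ell(x_{i,s})-\ell(x_{i,s-1})|\le(e^{r_0}-1)e^{r_0(k-s)}\ell(x_{i,k}).$$
Now $e^{r_0}-1\le2r_0$ and $\eta e^{r_0}\le(1+\eta)/2$. By Lemma 1,
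$$|\ell(\hat x_i)-\ell(x_{i,k})|\le\frac{4m\beta r_0}{1-\eta}\,\ell(x_{i,k})=\ell(x_{i,k}).$$
Thus $\ell(\hat x_i)\ge0$ for every such $\ell$. It follows that $\hat x_i\in\Omega_i$ and $z_{j,k}\in\Psi$.

The same argument applies at earlier times, so $\|q_{i,s}\|\le N$ for $s\le k$. With $q_{i,-1}=0$ and $j\in\mathcal M^l$,
$$y_{j,k}-\frac1{m^l}\sum_{i\in\mathcal M^l}q_{i,k}=\sum_{s=0}^k\sum_{i\in\mathcal M^l}\Big([\Xi^l_{k,s}]_{ji}-\frac1{m^l}\Big)(q_{i,s}-q_{i,s-1}).\tag{6}$$
Hence $\|Y_{j,k}\|\le N(1+m+2m^2\beta/(1-\eta))$, and the same holds for $Y_{j,k-1}$. Since $1+m\le m^2$, the bound on $H_{j,k}$ follows. ∎

For the energy estimate, write
$$e_{j,k}=x_{j,k}-x_j^*,\qquad g_{j,k}=-\langle c_j,e_{j,k}\rangle\ge0,\qquad D_{j,k}=D_{\phi_j}(x_{j,k},x_j^*).$$
Dropping the agent index from a vector denotes stacking. Put $\zeta=\sqrt\eta$, $\delta_0=1$, $\delta_s=\|\mathbf x_s-\mathbf x_{s-1}\|$ for $s\ge1$, and
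$$S_k=\sum_{s=0}^k\zeta^{k-s}\delta_s^2,\qquad V^I_k=\sum_{j\in I}D_{j,k}+\frac\zeta2S_k\quad\text{for }I\subseteq\{1,\dots,m\}.$$

**Lemma 4.** *Let each $\phi_j$ have finite modulus and be finite at $x_j^*$. There is $\hat\alpha>0$, independent of the starting point, such that every feasible run with constant step $\alpha\le\hat\alpha$ satisfies*
$$\|H_{k-1}-F(\mathbf x_k)\|^2\le M_1S_k\tag{7}$$
*for a constant $M_1$, and, for every $I$ and $k\ge1$,*
$$V^I_k+\alpha\sum_{j\in I}g_{j,k}+\frac{\alpha\mu}2\|e_k\|^2+\frac{1-\zeta}4S_k\le V^I_{k-1}+M\sum_{j\notin I}\big(\|e_{j,k}\|^2+\|e_{j,k-1}\|^2\big).\tag{8}$$

**Proof.** By (5), $\|z_{j,k}-\psi(\mathbf x_k)\|\le M\sum_{s=0}^k\eta^{k-s}\delta_s$. The triangle inequality gives a bound of the same form for $\|z_{j,k}-z_{j,k-1}\|$. By feasibility and Assumption 1, such a bound also holds for $\|q_{j,k}-q_{j,k-1}\|$.

The right side of (6) therefore has norm at most
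$$M\sum_{s=0}^k(k-s+1)\eta^{k-s}\delta_s\le M\sum_{s=0}^k\zeta^{k-s}\delta_s .$$
Assumption 1 and the Cauchy–Schwarz inequality now give $\|Y_k-F(\mathbf x_k)\|^2\le MS_k$. Since $F$ is Lipschitz, $\delta_k^2\le S_k$ and $\zeta S_{k-1}\le S_k$, this proves (7). The constant $M_1$ depends on neither $\alpha$ nor the starting point.

By (3), the three-point identity reads
$$D_{j,k}+D_{\phi_j}(x_{j,k-1},x_{j,k})+\alpha\langle H_{j,k-1},e_{j,k}\rangle=D_{j,k-1}.$$
Let $n_k^2=\sum_{j\notin I}\|e_{j,k}\|^2$. Strong convexity and $\delta_k^2=S_k-\zeta S_{k-1}$ give
$$\sum_{j\in I}D_{\phi_j}(x_{j,k-1},x_{j,k})\ge\tfrac12(S_k-\zeta S_{k-1})-n_k^2-n_{k-1}^2 .$$
Assumption 2 and (7) give
$$\begin{aligned}\sum_{j\in I}\big(\langle H_{j,k-1},e_{j,k}\rangle-g_{j,k}\big)&\ge\mu\|e_k\|^2-\big(Ln_k+\sqrt{M_1S_k}\big)\|e_k\|\\&\ge\frac\mu2\|e_k\|^2-\frac{L^2n_k^2+M_1S_k}\mu .\end{aligned}$$
Summing the identity over $I$ proves (8) with $\hat\alpha=\mu(1-\zeta)/(4M_1)$. ∎

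The next two lemmas describe the Laplace kernel near flat and curved parts of $K$.

**Lemma 5.** *Let $\phi$ be the Laplace kernel of $K$, and let $x^*\in\operatorname{ri}K(c)$. Suppose that $c=0$ or that $K$ is a polytope. For each $\bar D$ there is $M$ such that all interior $x$ with $D_\phi(x,x^*)\le\bar D$ satisfy*
$$D_\phi(x,x^*)\le M\big(\|x-x^*\|^2+\ell_c(x)\big).\tag{9}$$

**Proof.** Translate so that $x^*=0$, and write $x=P(\theta)$. Then $D_\phi(x,0)=\Phi(\theta)-\inf\Phi$. Put
$$G=K(c),\qquad \Gamma(\theta)=\mathbb E\sigma_G(\theta+Z),\qquad R=\sigma_K-\sigma_G\ge0.$$
Since $\Gamma\le\Phi$,
$$D_\phi(x,0)\le\Gamma(\theta)-\inf\Gamma+\mathbb ER(\theta+Z),\qquad \Gamma(\theta)\le\bar D+\Phi(0).\tag{10}$$

The function $\Gamma$ depends only on the projection of $\theta$ onto $U=\operatorname{span}G$. It is coercive on $U$, because $\Gamma\ge\sigma_G$ and $0\in\operatorname{ri}G$. It is $C^2$, because $\nabla\sigma_G$ is bounded and the density of $Z$ has an integrable weak gradient.

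Apply (4) to second differences of $\sigma_G$. This shows that if $u^\top\nabla^2\Gamma\,u$ vanishes at one point, then it vanishes everywhere. For $u\in U\setminus\{0\}$ that would contradict coercivity. So $\Gamma$ is strongly convex on each of its sublevel sets in $U$, and
$$\Gamma(\theta)-\inf\Gamma\le M\|\nabla\Gamma(\theta)\|^2.\tag{11}$$
If $c=0$, then $R=0$ and $\nabla\Gamma(\theta)=x$, which proves (9).

Now let $K$ be a polytope and $c\neq0$. The point $X=\nabla\sigma_K(\theta+Z)$ is almost surely a vertex. Let $\varepsilon=\Pr(X\notin G)$. There are finitely many vertices, so
$$\varepsilon\le M\,\mathbb E\ell_c(X)=M\ell_c(x).$$
If $\varepsilon>1/2$, then $D_\phi(x,0)\le2\bar D\varepsilon$ and (9) holds. Assume $\varepsilon\le1/2$.

Both $R$ and $\nabla R$, evaluated at $\theta+Z$, vanish almost surely on $\{X\in G\}$. Also $\|\nabla R\|\le\operatorname{diam}K$. Hence $\|x-\nabla\Gamma(\theta)\|\le M\varepsilon$.

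The Poincaré inequality for the product Laplace law states that $\operatorname{Var}\Lambda(Z)\le4b^2\,\mathbb E\|\nabla\Lambda(Z)\|^2$ for Lipschitz $\Lambda$ (Bobkov and Ledoux, 1997). It gives $\operatorname{Var}R\le M\varepsilon$. By the Cauchy–Schwarz inequality,
$$(\mathbb ER)^2\le\varepsilon\,\mathbb ER^2\le\varepsilon\operatorname{Var}R+\tfrac12(\mathbb ER)^2,$$
so $\mathbb ER\le M\varepsilon$. Substitution into (10) and (11) proves (9). ∎

**Lemma 6.** *Let $\phi$ be the Laplace kernel of $K$, and let $\sigma_K$ be twice differentiable at $c$. For $t>0$ and $x=P(tc+w)$,*
$$\|x-x^c\|^2+\ell_c(x)\le M\,\frac{1+\|w\|^2}{t^2}.\tag{12}$$
*Moreover, as $(1+\|w\|)/t\to0$,*
$$\frac{D_\phi(x,x^c)}t\le\ell_c(x)+o(1)\,\frac{1+\|w\|^2}{t^2}.\tag{13}$$

**Proof.** Translate so that $x^c=0$. Put $u=(w+Z)/t$ and $X=\nabla\sigma_K(c+u)$, so that $x=\mathbb EX$. Twice differentiability and the boundedness of $K$ give $\|X\|\le M\|u\|$. The numbers $\sigma_K(c+u)$ and $\ell_c(X)$ are nonnegative, and their sum is $\langle u,X\rangle\le M\|u\|^2$. Taking expectations proves (12).

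By (1) and $X=Au+o(\|u\|)$, the quadratic terms cancel in the difference:
$$\sigma_K(c+u)-\ell_c(X)=2\sigma_K(c+u)-\langle u,X\rangle\le\xi(u)\|u\|^2 .$$
Here $\xi\ge0$ is bounded, and $\xi(u)\to0$ as $u\to0$. Since $\phi(0)\le0$, one has $D_\phi(x,0)\le\Phi(tc+w)=t\,\mathbb E\sigma_K(c+u)$. Consequently
$$\frac{D_\phi(x,0)}t-\ell_c(x)\le\frac2{t^2}\Big(\|w\|^2\,\mathbb E\xi(u)+\mathbb E\big[\xi(u)\|Z\|^2\big]\Big).$$
Both expectations tend to zero by dominated convergence. ∎

The last lemma is an elementary criterion in the spirit of the local characterizations of polyhedra by Klee (1959).

**Lemma 7.** *Let $K$ be nonempty, compact and convex. Suppose that, for each $c$, one has $K(c+u)\cap K(c)\ne\emptyset$ for all sufficiently small $u$. Then $K$ is a polytope.*

**Proof.** If $K(c+2u)$ meets $K(c)$, then $2\sigma_K(c+u)=\sigma_K(c)+\sigma_K(c+2u)$. Thus $2\ell_{c+u}=\ell_c+\ell_{c+2u}$, and
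$$K(c+u)\subseteq K(c)\quad\text{for all small }u.\tag{14}$$

Let $G=K(c)$. By (14), $G(u)=K(c+u)$ for $u$ in an open ball about $0$. Applying (14) at $c+u$ shows that $G$ satisfies the hypothesis at every $u$ in this ball. By scaling, it satisfies the hypothesis everywhere.

Now use induction on $\dim K$, the case of a point being trivial. For a unit vector $c$ parallel to the affine hull of $K$, the face $K(c)$ has smaller dimension and is therefore a polytope. Finitely many of the neighborhoods in (14), centered at $c^1,\dots,c^n$, cover these unit vectors. Every linear function then attains its maximum over $K$ on $\bigcup_iK(c^i)$. Hence $K=\operatorname{conv}\bigcup_iK(c^i)$. ∎

### 4.2 Main Results

**Theorem 1 (safe kernels).**

1. *If $\omega_{\phi_j}(\alpha_kW)\le r_0$ for all $j$ and $k$, then the run is feasible.*
2. *Let $\Omega_j=K$ and $\phi_j=\phi$, and suppose $\omega_\phi(\alpha_0)>\ln\frac m{m-1}$. For any clusters and networks, there are an interior starting profile and costs $f_j=\frac12\|x_j-\nu_j\|^2$, with $\operatorname{dist}(\nu_j,K)\le1$, for which $z_{1,1}\notin\Psi$.*
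3. *A kernel is safe if and only if $\omega_\phi(\delta)\to0$ as $\delta\to0$.*

**Proof.** (1) If the first $k$ moves have Thompson length at most $r_0$, then Lemma 3 gives $z_{j,k}\in\Psi$ and $\|H_{j,k}\|\le W$. By (3), the next move also has length at most $r_0$. The claim follows by induction.

(2) There are $\theta,\theta'$ with $\|\theta-\theta'\|\le\alpha_0$, and $\ell\in\mathcal L_K$, such that
$$x=P(\theta)\in\operatorname{int}K,\qquad x'=P(\theta'),\qquad m\,\ell(x')<(m-1)\,\ell(x).$$
If $P$ takes only interior values, this is the hypothesis. Otherwise, move in dual steps of length at most $\alpha_0$ from a point with interior image to one with boundary image. Take the first transition to the boundary, and let $\ell$ support $K$ at $x'$.

Subtracting $\min_K\ell$ preserves the inequality, so assume $\min_K\ell=0$. Start agent 1 at $x$, with $\nu_1=x+(\theta'-\theta)/\alpha_0$. Start all other agents at an interior point $x''$, with $\nu_j=x''$. Then $x_{1,1}=x'$, and
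$$\ell(z_{1,1}/m)=\ell(x')+\frac{m-1}m\big(\ell(x'')-\ell(x)\big).$$
This is negative when $\ell(x'')$ is small enough. Hence $z_{1,1}\notin mK=\Psi$.

(3) Sufficiency follows from part 1. The games in part 2 have gradients bounded by $1+\operatorname{diam}K$. A safe kernel therefore satisfies $\lim_{\delta\to0}\omega_\phi(\delta)\le\ln\frac m{m-1}$ for every $m$. ∎

**Remark 1.** Assumptions 2(i) and 3 of Zhu et al. (2026) imply $2\mu\sum_jD_\phi(x_j,x_j^*)\le L\|\mathbf x-\mathbf x^*\|^2$, so their divergence to the equilibrium is bounded. For a kernel with finite modulus,
$$D_\phi(P(\theta),x_j^*)=\phi(x_j^*)+\phi^*(\theta)-\langle\theta,x_j^*\rangle$$
is unbounded in $\theta$. Every kernel covered by their convergence theorem thus has infinite modulus. This does not affect their theorem, which assumes that the costs are defined at all aggregates.

The lower bounds use uncoupled quadratic games. For each $c\ne0$, fix $x^c\in\operatorname{ri}K(c)$. Let $\mathcal T(c)$ be the game with
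$$\Omega_j=K,\qquad f_j=\tfrac12\|x_j-x^c-c\|^2 .$$
It has $\mu=L=1$. Its equilibrium $x_j^*=x^c$ has $c_j=c$ and is strictly complementary.

**Theorem 2 (lower bounds).** *Let all agents use a kernel on $K$ with finite modulus, for example a safe kernel. The following statements cover all interior starting points and all bounded sequences $\alpha_k,\lambda_k$.*

1. *If $K$ is not a polytope, there is $c\ne0$ such that no run on $\mathcal T(c)$ converges linearly.*
2. *For almost every $c\in\mathcal C_K$, no run on $\mathcal T(c)$ satisfies $\mathcal E(\mathbf x_k)=\mathcal O(k^{-p})$ with $p>2$.*

**Proof.** Consider a run on $\mathcal T(c)$ with either of these rates. In both cases $\sum_k\|e_k\|<\infty$. Since $Y_{1,k}=e_{1,k}-c$, equation (3) gives
$$\theta_{1,k}=t_kc+\mathcal O(1),\qquad t_k=\sum_{s<k}\alpha_s .$$
Here $t_k\to\infty$. Otherwise $x_{1,k}$ would stay in a compact subset of $\operatorname{int}K$, whereas $x^c$ is a boundary point.

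For $t\in[t_k,t_{k+1}]$, inequality (2) gives $\ell_c(P(tc))\le M\ell_c(x_{1,k})\le M\mathcal E(\mathbf x_k)$. Also $k+1\ge t/\sup_s\alpha_s$. The two rates therefore imply, respectively,
$$\ell_c(P(tc))=\mathcal O(e^{-at})\ \text{ for some }a>0,\qquad\text{or}\qquad\ell_c(P(tc))=\mathcal O(t^{-p}).\tag{15}$$

(1) Suppose that for every $c\ne0$ some run converges linearly. Fix $c$ and $\|u\|<a/\kappa$. By (2) and (15),
$$\ell_c\big(P(t(c+u))\big)\le Me^{(\kappa\|u\|-a)t}\to0 .$$
So every limit point of $P(t(c+u))$ as $t\to\infty$ lies in $K(c)$. It also lies in $K(c+u)$, because for every interior $x$ the definition of $P$ gives
$$\langle c+u,\ x-P(t(c+u))\rangle\le\frac{\phi(x)-\min\phi}t .$$
The hypothesis of Lemma 7 thus holds at every $c\neq0$, and it is trivial at $c=0$. Hence $K$ is a polytope.

(2) For integers $n\ge1$, define the closed sets
$$\mathcal A_n=\{c:\ \ell_c(P(tc))\le t^{-2-1/n}\ \text{ for all }t\ge n\}.$$
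By (15), it suffices to show that $\mathcal A_n\cap\mathcal C_K$ is a null set. By Lebesgue's density theorem, it is enough to show that no $c\in\mathcal C_K$ is a density point of $\mathcal A_n$.

Suppose that $c$ is one. Choose $u$ with $u^\top Au>0$, where $A$ is the Hessian at $c$. The set $\{v:c+v\in\mathcal A_n,\ c-v\in\mathcal A_n\}$ has density one at $0$. Hence there are $u_t\to u$ such that both $c_t^\pm=c\pm u_t/t$ lie in $\mathcal A_n$ for large $t$. By (2),
$$\ell_{c_t^\pm}(P(tc))\le e^{\kappa(1+\|u_t\|)}\,\ell_{c_t^\pm}(P(tc_t^\pm))=o(t^{-2}).$$
On the other hand, (1) gives
$$\ell_{c_t^+}(P(tc))+\ell_{c_t^-}(P(tc))\ge\sigma_K(c_t^+)+\sigma_K(c_t^-)-2\sigma_K(c)=\frac{u^\top Au+o(1)}{t^2}.$$
This is a contradiction. ∎

**Remark 2.** Adapting the kernel to the network does not avoid Theorem 2. By Theorem 1(2), the modulus is finite as soon as the first estimates are feasible for all the games and starting points considered there. One network and one step size suffice for this.

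For the upper bounds, call agent $j$ *flat* if $x_j^*\in\operatorname{int}\Omega_j$, or if $\Omega_j$ is a polytope and $x_j^*\in\operatorname{ri}\Omega_j(c_j)$.

**Theorem 3 (upper bounds).** *Let each $\phi_j$ be safe and finite at $x_j^*$. There is $\bar\alpha>0$ such that every run with constant step $\alpha\le\bar\alpha$ is feasible and has the following properties.*

1. *One has $\sum_k\mathcal E(\mathbf x_k)<\infty$. In particular, $\mathbf x_k\to\mathbf x^*$.*
2. *With Laplace kernels, convergence is linear if every agent is flat.*
3. *With Laplace kernels, $\mathcal E(\mathbf x_k)=\mathcal O(k^{-2+\epsilon})$ for every $\epsilon>0$, provided that $\sigma_{\Omega_j}$ is twice differentiable at $c_j$ for each agent that is not flat.*

*The constants in these rates may depend on the game, the networks, the step and the starting point.*

**Proof.** Choose $\bar\alpha\le\hat\alpha$ so that $\omega_{\phi_j}(\bar\alpha W)\le r_0$ for all $j$. Theorem 1 gives feasibility. Write $V_k$ for $V_k^I$ when $I$ contains all agents, and put $a_k=(\|e_k\|^2+S_k)^{1/2}$. By (8), there is $\varrho>0$ with
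$$V_k+\alpha\sum_jg_{j,k}+2\varrho\,a_k^2\le V_{k-1}.\tag{16}$$

(1) Summing (16) proves the claim. It also shows that $\sum_ka_k^2<\infty$ and $D_{j,k}\le V_0$.

(2) Let $I$ be the set of flat agents. Lemma 5 applies to them with $\bar D=V_0$. So (8) gives, for some $\chi>0$,
$$(1+\chi)V_k^I+\chi\Big(\|e_k\|^2+\sum_{j\in I}g_{j,k}\Big)\le V^I_{k-1}+M\sum_{j\notin I}\big(\|e_{j,k}\|^2+\|e_{j,k-1}\|^2\big).\tag{17}$$
If every agent is flat, the last sum is empty and convergence is linear.

(3) Assume $\epsilon\in(0,1)$. Put $w_{j,k}=\theta_{j,k}-\alpha kc_j$ and $T_k=\sum_{s=1}^ka_s$. By (3) and (7),
$$\|w_k-w_{k-1}\|=\alpha\|H_{k-1}-F(\mathbf x^*)\|\le Ma_k .$$
Since $a_1>0$ and $\sum_k a_k^2<\infty$,
$$1+\|w_k\|^2\le MT_k^2,\qquad T_k=\mathcal O(\sqrt k).\tag{18}$$

Thus (13), with $t=\alpha k$, applies to each agent outside $I$. Together with (9) for the agents in $I$, it gives, for large $k$,
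$$\frac{V_k}k\le\alpha\sum_jg_{j,k}+\varrho\,a_k^2+o(1)\frac{T_k^2}{k^2}.$$
Add this to (16) and multiply by $k^{1-\epsilon}$. Since $k^{1-\epsilon}(1+1/k)\ge(k+1)^{1-\epsilon}$,
$$(k+1)^{1-\epsilon}V_k+\varrho\,k^{1-\epsilon}a_k^2\le k^{1-\epsilon}V_{k-1}+o(1)\,k^{-1-\epsilon}T_k^2 .\tag{19}$$

The last term is controlled by a Hardy inequality. The Cauchy–Schwarz inequality gives $T_k^2\le\frac2\epsilon k^{\epsilon/2}\sum_{s\le k}s^{1-\epsilon/2}a_s^2$. Exchanging the order of summation then yields, for every $n$,
$$\sum_{k=1}^nk^{-1-\epsilon}T_k^2\le C_\epsilon\sum_{k=1}^nk^{1-\epsilon}a_k^2,\qquad C_\epsilon=\frac2\epsilon\Big(1+\frac2\epsilon\Big).$$
Sum (19) from an index beyond which the $o(1)$ factor is at most $\varrho/(2C_\epsilon)$. The terms in $V$ telescope, and the last term is absorbed on the left up to a constant. Hence $\sum_kk^{1-\epsilon}a_k^2<\infty$.

The Cauchy–Schwarz inequality now gives $T_k^2=\mathcal O(k^\epsilon)$. By (12) and (18),
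$$\|e_{j,k}\|^2+g_{j,k}=\mathcal O(k^{-2+\epsilon})\qquad(j\notin I).$$
Finally, (17) is a contraction driven by a term of this order. Therefore $V_k^I$, and then $\|e_k\|^2+\sum_{j\in I}g_{j,k}$, are also $\mathcal O(k^{-2+\epsilon})$. ∎

**Corollary 1 (dichotomy).** *Fix a convex body $K$, the clusters and the networks. The following are equivalent.*

- *$K$ is a polytope.*
- *Some safe kernel on $K$ makes Algorithm 1 converge linearly, for all small constant steps, in every game on $K^m$ that satisfies Assumptions 1–2 and has a strictly complementary equilibrium.*

**Proof.** The Laplace kernel is safe by Lemma 2 and Theorem 1(3). The two implications are Theorem 3(2) and Theorem 2(1). ∎

Theorem 3(3) applies to $\mathcal T(c)$ for every $c\in\mathcal C_K$. The exponent $2$ in Theorem 2(2) is therefore sharp.

## 5 Examples

**Projection.** The starting point in Theorem 1(2) depends on the step size. For the Euclidean kernel, a single starting point suffices.

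Take $K=[0,1]$, $m=2$, all entries of $C_k^0$ equal to $1/2$, and $\lambda_k=0$. Let $f_1=\frac12(x_1+1)^2$, $f_2=\frac12(x_2+3)^2$ and $x_{1,0}=x_{2,0}=1/2$. Use any steps with $\alpha_k<1/3$ and $\sum_k\alpha_k=\infty$. With $t_k=\sum_{s<k}\alpha_s$,
$$x_{1,k}\ge\tfrac12-\tfrac32t_k,\qquad x_{2,k}\le\max\{0,\tfrac12-3t_k\}.$$
There is a last time $k\ge1$ with $x_{1,k}>0$. At that time $z_{1,k+1}=x_{2,k}-x_{1,k}<0$, so agent 1 estimates a negative total.

**Simplices.** For the entropy, $P$ is the softmax map and $\omega_\phi(\delta)\le\sqrt2\,\delta$. The entropy is therefore safe. It also satisfies (9) at strictly complementary equilibria. Indeed,
$$D_\phi(x,x^*)\le\sum_r\frac{([x]_r-[x^*]_r)^2}{[x]_r}.$$
On a sublevel set of $D_\phi(\cdot,x^*)$, the coordinates in the support of $x^*$ are bounded away from zero. The other coordinates sum to at most $M\ell_c(x)$. Hence Theorem 3(2) also holds for the entropy.

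**Interior strategies are not enough.** On the unit ball with $d\ge2$, consider the radial entropy, whose mirror map is $P(\theta)=\tanh(\|\theta\|)\,\theta/\|\theta\|$. All its values are interior. For orthonormal vectors $c,u$ and fixed $\delta>0$, however,
$$\ell_c(P(tc))\sim2e^{-2t},\qquad \ell_c(P(tc+\delta u))\sim\frac{\delta^2}{2t^2}.$$
Its modulus is infinite, so it is not safe.

**Ellipsoids.** The demand response model of Zhu et al. (2026) has strategy sets $\Omega_j=\{\nu_j+B_jv:\|v\|\le1\}$, with $B_j$ invertible. Here the Laplace kernel can be replaced by the Hellinger kernel
$$\phi_j(\nu_j+B_jv)=-\tau_j\sqrt{1-\|v\|^2},\qquad\tau_j=\|B_j\|^2 .$$
Its mirror map is explicit:
$$v=\vartheta/s,\qquad \vartheta=B_j^\top\theta/\tau_j,\qquad s=\sqrt{1+\|\vartheta\|^2}.$$

**Proposition 1.** *These kernels are safe. Under Assumptions 1–3 and strict complementarity, they give $\mathcal E(\mathbf x_k)=\mathcal O(k^{-2})$ for all small constant steps.*

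**Proof.** Let $\ell=1-\langle u,v\rangle$ for a unit vector $u$. Then $\|v-u\|^2\le2\ell$ and $\ell\ge1/(2s^2)$. Since $\ell=(s-\langle u,\vartheta\rangle)/s$,
$$\|\nabla_\vartheta\ln\ell\|\le\frac{\|v-u\|}{s\ell}+\frac{\|v\|}s\le3 .$$
Every affine function that is nonnegative on the ball is a nonnegative combination of such an $\ell$ and the constant $1$. Safety follows from Theorem 1(3).

The derivations of (16) and (18) apply to these kernels. Suppose $x_j^*$ is interior. Then the sublevel sets of $D_{\phi_j}(\cdot,x_j^*)$ are compact subsets of the interior, where $\phi_j$ is smooth, so (9) holds.

Otherwise $c_j\ne0$ by strict complementarity. Direct calculation and (18) give
$$D_{j,k}=\frac{\tau_js_{j,k}}{\|B_j^\top c_j\|}\,g_{j,k}=\big(\alpha k+\mathcal O(\sqrt k)\big)g_{j,k},\qquad\|e_{j,k}\|^2\le Mg_{j,k}.$$
Hence (16) yields $\big(1+1/(k+M\sqrt k)\big)V_k\le V_{k-1}$ for large $k$. It follows that $V_k=\mathcal O(1/k)$, and so $g_{j,k}+\|e_{j,k}\|^2=\mathcal O(k^{-2})$ for the boundary agents. Inequality (17) transfers this rate to the interior agents. ∎

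For $d\ge2$, Theorem 2(2) shows that no safe kernel guarantees a larger exponent on an ellipsoid.

## 6 Conclusion

With an exact initial aggregate, the kernels that keep the estimates of distributed mirror descent feasible are those whose mirror map is uniformly continuous into the Thompson metric. Among them, linear convergence at all strictly complementary equilibria is possible exactly on polytopes. In almost every curved direction, the best exponent is $2$.

The lower bounds concern Algorithm 1 with a fixed kernel and bounded parameters, and do not apply to other update rules. The upper bounds assume exact evaluation of the mirror map, which for the Laplace kernel is a $d$-dimensional integral. For equilibria on positive-dimensional proper faces of bodies that are not polytopes, such as the side of a cylinder, only Theorem 3(1) is proved.
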